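# Convexity and Localisation of Non-Saturated Domains in Entropic Optimal Transport: the Ma–Trudinger–Wang Condition at Positive Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The out-summation method of [Benamou and Martinet, 2020] relies on two properties of the set where a capacity constrained entropic plan exceeds its floor: its slices should be convex, and they should shrink onto the optimal map as the temperature $\varepsilon$ vanishes. We determine the costs for which this is true. On mutually $c$-convex domains, with densities bounded above and below, each property is equivalent to the weak Ma–Trudinger–Wang condition. So is a $C^{1,\alpha}$ bound on the potentials that is uniform in $\varepsilon$. The estimates hold up to the boundary, need no continuity of the densities, and include unconstrained entropic transport. For arbitrary marginals, convexity holds exactly up to a critical temperature, which we compute from the cross-curvature of the cost.

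**Contents.** 1. Introduction. 2. Convexity for arbitrary marginals. 3. Sections of an entropic kernel. 4. Vanishing temperature. 5. Necessity of the curvature condition. 6. Conclusion.

## 1. Introduction

At low temperature most entries of an entropic transport plan are negligible, and a sparse solver must know where the others are. [Schmitzer, 2016] locates them by $\varepsilon$-scaling and kernel truncation. [Benamou and Martinet, 2020] impose a floor $\gamma\ge\lambda\,\mu\otimes\nu$ and sum out exactly the region where it is attained.

Their analysis treats the quadratic cost on the torus with smooth densities. It uses a log-concavity lemma due to Collino and a Gaussian bound from [Berman, 2017]. They leave open whether log-concavity survives the constraint (their Remark 12), note that compactly supported densities are not covered (their Remark 5), and conjecture that the method extends to convex functions of $x-y$. We take up these three points.

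### 1.1. Costs and charts

Let $d\ge2$, let $X,Y$ be closures of bounded open subsets of $\mathbb R^d$, and let $c$ be $C^4$ near $X\times Y$. We always make the following standard assumption.

**(H)** $\det\nabla^2_{xy}c\neq0$ on $X\times Y$. The maps $p_x=-\nabla_xc(x,\cdot)$ on $Y$ and $q_y=-\nabla_yc(\cdot,y)$ on $X$ are injective and have convex images.

We call $p_x$ the *$x$-chart*. The charts are uniformly bi-Lipschitz, their inverses have bounded second derivatives, and their images contain balls of a fixed radius.

A subset of $Y$, or a function on $Y$, is *$x$-convex* if it is convex in the $x$-chart. The convex hull in this chart is $\mathrm{Co}_x$. An *$x$-segment* is a curve that is affine in the chart, parametrised by $[0,1]$ unless stated otherwise. Every definition and statement has a mirror version with $x$ and $y$ exchanged, which we use freely.

### 1.2. Capacity constrained entropic transport

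Let $\mu,\nu$ be probability measures on $X,Y$, and let $\varepsilon>0$ and $0\le\lambda<1$. The problem is to minimise $\int c\,d\gamma+\varepsilon\,\mathrm{KL}(\gamma|\mu\otimes\nu)$ over couplings $\gamma\ge\lambda\,\mu\otimes\nu$. For continuous $f,g$ put
$$s=c-f\oplus g,\qquad k=e^{-s/\varepsilon}.$$
We call $(f,g)$ a *solution* if, for all $x\in X$ and $y\in Y$,
$$\int\max\{\lambda,k(x,\cdot)\}\,d\nu=1,\qquad\int\max\{\lambda,k(\cdot,y)\}\,d\mu=1.\tag{1.1}$$

Each equation determines one potential from the other, and that potential inherits the Lipschitz constant of $c$. Schauder's theorem gives a fixed point modulo a constant, and comparing total masses shows that the constant is zero. So solutions exist.

The optimal plan has density $k^*=\max\{\lambda,k\}$. This follows from convexity, because any admissible density $k'$ satisfies
$$\int(c+\varepsilon\log k^*)(k'-k^*)\,d\mu\, d\nu=\varepsilon\int\log(k^*/k)\,(k'-k^*)\,d\mu\, d\nu\ge0.$$

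The vertical and horizontal *non-saturated domains* are
$$S^x=\{y:k(x,y)>\lambda\},\qquad S^y=\{x:k(x,y)>\lambda\}.$$

### 1.3. Curvature conditions

Let $x_\tau,y_t$ be curves through $x,y$ with velocities $\xi,\eta$. Suppose that $x_\tau$ is a $y$-segment or that $y_t$ is an $x$-segment. Set
$$\langle\xi,\eta\rangle=-\partial_\tau\partial_t\,c(x_\tau,y_t)\big|_{0},\qquad\mathfrak S(\xi,\eta)=-\partial_\tau^2\partial_t^2\,c(x_\tau,y_t)\big|_{0}.$$
The cross-curvature $\mathfrak S$ does not depend on the choice of curves. It is continuous in $(x,y)$ and quadratic in each of $\xi,\eta$ [Kim and McCann, 2010].

The *weak MTW condition* of [Ma et al., 2005] and [Trudinger and Wang, 2009] requires $\mathfrak S(\xi,\eta)\ge0$ whenever $\langle\xi,\eta\rangle=0$.

**Definition 1 (Critical temperature).** With $\sup\emptyset=0$, let
$$\varepsilon_c=\sup\Big\{\theta>0:\ \mathfrak S(\xi,\eta)+\tfrac2\theta\langle\xi,\eta\rangle^2\ge0\ \text{ for all }x,y,\xi,\eta\Big\}.$$

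Thus $\varepsilon_c=\infty$ means $\mathfrak S\ge0$, as for the quadratic cost. By compactness, the strict MTW condition implies $\varepsilon_c>0$. Penalised curvature conditions of this kind appear in Riemannian regularity theory, see [Loeper and Villani, 2010].

### 1.4. Earlier work

At $\varepsilon=0$, [Loeper, 2009] showed that the weak MTW condition is necessary for continuity of optimal maps. Under that condition, the interior theory of [Caffarelli, 1992] was extended in [Figalli et al., 2013] and [Guillen and Kitagawa, 2015]. Recent global results include [Hong and Wang, 2026] under the strict condition and [OpenAI, 2026] on closed manifolds. See [Jiang et al., 2026] for an account of boundary estimates on uniformly $c$-convex domains.

At $\varepsilon>0$, the uniform $C^{1,\alpha}$ estimates that we know concern the quadratic cost: [Baasandorj et al., 2025], [Gvalani and Koch, 2026] and [Cheng et al., 2026]. For that cost, $s$ is automatically convex in each variable. [Bernton et al., 2022] use the MTW condition to study a large deviations rate function, which is a zero-temperature object.

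The difficulty for general costs is the following. The MTW condition gives quasi-convexity of cost differences. Quasi-convexity survives the maximum in a $c$-transform, but not the integral in a Sinkhorn update.

### 1.5. Contribution and strategy

We call $\mu,\nu$ *non-degenerate* if they have densities bounded above and away from zero on $X,Y$. All statements below concern every solution of (1.1).

**Theorem 1 (Characterisation).** *The following are equivalent.*

- *(a) The cost satisfies the weak MTW condition.*
- *(b) For all marginals, all $\varepsilon>0$, $\lambda\in(0,1)$ and $x$, one has $k(x,\cdot)>\lambda/(d+1)$ on $\mathrm{Co}_xS^x$.*
- *(c) For each non-degenerate pair, every $S^x$ is $x$-convex once $\lambda=\varepsilon$ is small enough.*
- *(d) For each non-degenerate pair, $\sup_x\operatorname{diam}S^x\to0$ as $\lambda=\varepsilon\to0$.*
- *(e) For each non-degenerate pair, $\nabla f$ stays bounded in some $C^{0,\alpha}(X)$, $\alpha>0$, as $\lambda=\varepsilon\to0$.*

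The threshold in (c) depends on the density bounds. The threshold valid for all marginals is exactly $\varepsilon_c$.

**Theorem 2 (Critical temperature).** *If $\varepsilon\le\varepsilon_c$, then $k(x,\cdot)^{-\varepsilon/\varepsilon_c}$ is $x$-convex for all marginals, all $\lambda\in[0,1)$ and all $x$. When $\varepsilon_c=\infty$, this means that $-\log k(x,\cdot)$ is $x$-convex. In particular every $S^x$ is $x$-convex.*

*If $\varepsilon>\varepsilon_c$, there are smooth positive densities and $\lambda\in(0,1)$ for which some $S^x$ is not $x$-convex.*

The next theorem is the quantitative form of Theorem 1. Its condition $W_\infty(\mu,\bar\mu)\le\Lambda\varepsilon$ says that $\mu$ is obtained from $\bar\mu$ by moving mass a distance at most $\Lambda\varepsilon$. This covers $\mu=\bar\mu$, and also discretisations with mesh size $\varepsilon$.

**Theorem 3 (Uniform estimates).** *Assume the weak MTW condition. Let $\bar\mu,\bar\nu$ be probability densities with values in $[1/\Lambda,\Lambda]$. There are $\alpha\in(0,1)$, $\varepsilon_0>0$ and $C$, depending only on $c,X,Y,\Lambda$, with the following property. Put*
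$$\beta=\frac\alpha{1+\alpha},\qquad\kappa=\frac{\alpha}{1+\alpha+d}.$$
*Let $\varepsilon\le\varepsilon_0$, $0\le\lambda\le\frac12$ and $W_\infty(\mu,\bar\mu),W_\infty(\nu,\bar\nu)\le\Lambda\varepsilon$. Then, for all $x\in X$:*

- *(i) The function $k(x,\cdot)^{-C\varepsilon^{2\beta}}$ is strictly $x$-convex. Hence $S^x$ is $x$-convex and $k(x,\cdot)$ has a unique maximiser $T_\varepsilon(x)$.*
- *(ii) The optimal map $T$ from $\bar\mu$ to $\bar\nu$ is $\alpha$-Hölder with constant $C$, and*
$$|T_\varepsilon(x)-T(x)|\le C\varepsilon^\kappa,\qquad k(x,y)\le C\varepsilon^{-d}\exp\Big(-\frac{|y-T_\varepsilon(x)|^{1/\beta}}{C\varepsilon}\Big).$$
- *(iii) If $\lambda>0$ and $h=\varepsilon\log\frac1{\varepsilon\lambda}$, then $\operatorname{diam}S^x\le Ch^\beta$ and $\nu(S^x)\le Ch^{d/2}$.*
- *(iv) If $(\mu,\nu)=(\bar\mu,\bar\nu)$, then $|\nabla f(x)-\nabla f(x')|\le C|x-x'|^\alpha$ for all $x'\in X$.*

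The exponent in (i) tends to zero. In this sense Collino's log-concavity is recovered at low temperature for every weak MTW cost.

Section 2 turns out-summation into a maximum formula and proves Theorem 2. Section 3 derives an engulfing inequality directly from the two marginal conditions. Section 4 uses it to show that the thermal variance dominates the negative part of the curvature, which gives exact convexity. Section 5 proves necessity.

## 2. Convexity for arbitrary marginals

### 2.1. Cost differences along segments

Given a base point $x_0$, write $F_x(y)=c(x_0,y)-c(x,y)$. The following facts come from [Loeper, 2009], [Kim and McCann, 2010], [Villani, 2008, Chapter 12] and [Guillen and Kitagawa, 2015]. We include the short proof.

**Lemma 4 (Cost differences).** *Let $y_t$ be an $x_0$-segment and $F(t)=F_x(y_t)$. For fixed $t$, let $x_\tau$ be the $y_t$-segment from $x_0$ to $x$. Then*
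$$F'(t)=\big(q_{y_t}(x)-q_{y_t}(x_0)\big)\cdot\dot y_t=\langle\dot x_\tau,\dot y_t\rangle,\qquad F''(t)=\int_0^1(1-\tau)\,\mathfrak S(\dot x_\tau,\dot y_t)\,d\tau.\tag{2.1}$$
*Under the weak MTW condition there are constants $K$ and $M=e^K$ such that $F''\ge-K|F'|$, the function $F$ is quasi-convex, and*
$$F(t)-F(0)\le Mt\,\big(F(1)-F(0)\big)_+,\tag{2.2}$$
$$F(t)-F(1)\le\frac Mt\,\big(F(0)-F(t)\big)_+,\tag{2.3}$$
$$F(2t)-F(t)\ge e^{-2Kt}\big(F(t)-F(0)\big)\quad\text{if }t\le\tfrac12\text{ and }F(t)\ge F(0).\tag{2.4}$$

*Proof.* The first identity follows from the definition of a segment. The function $\tau\mapsto\partial_t^2F_{x_\tau}(y_t)$, with the curve $x_\tau$ frozen, vanishes at $0$. So does its derivative, because $p_{x_0}(y_t)$ is affine. Its second derivative is $\mathfrak S(\dot x_\tau,\dot y_t)$, and Taylor's formula gives (2.1).

Assume the weak MTW condition. Projecting $\xi$ on the hyperplane $\langle\cdot,\eta\rangle=0$ gives $\mathfrak S(\xi,\eta)\ge-C|\langle\xi,\eta\rangle||\xi||\eta|$. Hence $F''\ge-K|F'|$.

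Put $w(t)=K\int_0^t\operatorname{sign}F'$. Then $e^wF'$ is nondecreasing. Let $m_1,m_2$ be the mean slopes of $F$ on adjacent intervals $[t_0,t_1]$ and $[t_1,t_2]$. Comparing both with $e^wF'$ at $t_1$ gives $m_2\ge\vartheta m_1$, where $\vartheta$ is a ratio of two averages of $e^{-w}$. Thus $|\log\vartheta|\le K(t_2-t_0)$. Quasi-convexity and (2.2)–(2.4) follow. ∎

### 2.2. Out-summation as a maximum formula

Fix a solution and a base point $x_0$. For a Borel set $E\subset X$ with $\mu(E)>0$, define
$$u_E(y)=\varepsilon\log\frac{\int_Ee^{(f(x)-f(x_0)+F_x(y))/\varepsilon}\,d\mu(x)}{1-\lambda\mu(X\setminus E)}.$$

**Lemma 5 (Maximum formula).** *We have $u_E\le s(x_0,\cdot)$, with equality at $y$ when $E=S^y$. Along an $x_0$-segment, for every $\theta\in(0,\infty]$,*
$$u_E''+\frac{(u_E')^2}\theta=\mathbb E\Big[F_x''+\frac{(F_x')^2}\theta\Big]+\Big(\frac1\varepsilon-\frac1\theta\Big)\operatorname{Var}(F_x'),\tag{2.5}$$
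*where $x$ has law proportional to $1_E\,k(\cdot,y_t)\,\mu$.*

*Proof.* By (1.1), $\int_Ek(\cdot,y)\,d\mu\le1-\lambda\mu(X\setminus E)$, with equality for $E=S^y$. Dividing by $k(x_0,y)$ gives the first claim. Differentiation gives $u_E'=\mathbb EF_x'$ and $u_E''=\mathbb EF_x''+\operatorname{Var}(F'_x)/\varepsilon$. ∎

*Proof of (a)⇒(b) in Theorem 1.* A point $y\in\mathrm{Co}_{x_0}S^{x_0}$ lies in the hull of $d+1$ points $y_i\in S^{x_0}$. By quasi-convexity, $e^{F_x(y)/\varepsilon}\le\sum_ie^{F_x(y_i)/\varepsilon}$. With $E=S^y$ we obtain
$$\frac1{k(x_0,y)}=e^{u_E(y)/\varepsilon}\le\sum_ie^{u_E(y_i)/\varepsilon}\le\sum_i\frac1{k(x_0,y_i)}<\frac{d+1}\lambda.\qquad∎$$

### 2.3. The critical temperature

*Proof of Theorem 2.* Suppose $\varepsilon\le\theta:=\varepsilon_c$. By (2.1), $F_x''+(F_x')^2/\theta\ge0$. By (2.5), each $e^{u_E/\theta}$ is $x_0$-convex. So is their maximum $e^{s(x_0,\cdot)/\theta}=k(x_0,\cdot)^{-\varepsilon/\theta}$. If $\theta=\infty$, argue with $u_E$ itself.

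Now suppose $\varepsilon>\varepsilon_c$. By continuity there are interior points $x_0,y_0$ and vectors $\xi,\eta$ with
$$\mathfrak S(\xi,\eta)+\tfrac2\varepsilon\langle\xi,\eta\rangle^2<0,\qquad\langle\xi,\eta\rangle\ne0.$$
Let $\zeta=Dq_{y_0}(x_0)\xi$, so that $\zeta\cdot\eta\ne0$. Choose $e\ne0$ with $e\cdot\eta=0$. Since $e$ and $\zeta$ are independent, there is $v$ with $\zeta\cdot v=0$ and $e\cdot v=-1$.

For $|t|$ small, let $y_t$ be the $x_0$-segment through $y_0$ with velocity $\eta$. Define $x_\pm$, $\Phi_\pm$ and $\Phi$ by
$$q_{y_0}(x_\pm)=q_{y_0}(x_0)\pm r\zeta+\delta e,\qquad\Phi_\pm=e^{(F_{x_\pm}-F_{x_\pm}(y_0))/\varepsilon},\qquad\Phi=\tfrac12(\Phi_++\Phi_-).$$
Then $\varepsilon\nabla\Phi_\pm(y_0)=\pm r\zeta+\delta e$, so $\Phi(y_t)$ is stationary at $t=0$. When $\delta=0$, (2.1) gives
$$\varepsilon\,\frac{d^2}{dt^2}\Phi(y_t)\Big|_{t=0}=r^2\Big(\tfrac12\mathfrak S(\xi,\eta)+\tfrac1\varepsilon\langle\xi,\eta\rangle^2\Big)+o(r^2).$$
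Fix $r>0$, and then $\delta>0$, so that this second derivative is negative. Moving slightly from $y_0$ in the direction $v$ gives a point $\bar y$ with $\Phi_\pm(\bar y)<1$. Set
$$\lambda_0=\Phi(\bar y)<1,\qquad\mu=\sum_\pm\frac{\Phi_\pm(\bar y)}{2\lambda_0}\,\delta_{x_\pm},\qquad\nu=\delta_{\bar y}.$$

For any $\lambda<1$, (1.1) forces $k(\cdot,\bar y)=1$. So the solution is unique modulo constants, and
$$k(x_\pm,y)=k(x_0,y)\,\Phi_\pm(y)/\Phi_\pm(\bar y).$$
For $(\lambda,y)$ near $(\lambda_0,y_0)$ we have $k(x_0,y)=\lambda_0/\Phi(y)$. Indeed, this value makes both $k(x_\pm,y)$ larger than $\lambda$, and it then solves the second equation in (1.1).

Fix a small $t>0$ and take $\lambda$ slightly above $\lambda_0$. Then
$$k(x_0,y_0)<\lambda<k(x_0,y_{\pm t}).$$
Finally, approximate $\mu,\nu$ weakly by smooth positive densities. The normalised solutions converge uniformly, by equicontinuity and uniqueness of the limit. The strict inequalities persist, so $S^{x_0}$ is not $x_0$-convex. ∎

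**Remark 1 (Constrained Sinkhorn iterates).** The first half of Theorem 2 also holds for every iterate $m\ge1$ of algorithm (2.4) in [Benamou and Martinet, 2020], when the multiplier starts at zero. Its update is
$$e^{-g^{m+1}(y)/\varepsilon}=\int\max\big\{e^{(f^{m+1}(x)-c(x,y))/\varepsilon},\ \lambda e^{(f^{m+1}(x)-f^m(x)-g^m(y))/\varepsilon}\big\}\,d\mu(x),$$
with the second entry absent for $m=0$. Multiply by $e^{c(x_0,y)/\varepsilon}$. Positive functions whose power $\varepsilon/\varepsilon_c\le1$ is convex are closed under maxima, and under integration by Minkowski's inequality. The same holds for log-convex functions by Hölder's inequality. Induction on $m$ concludes. For the quadratic cost, this answers their Remark 12 positively.

**Remark 2 (The logarithmic cost).** Take $c=-\log|x-y|$ on two disjoint closed balls. With $p=p_x(y)$ one has $-\nabla_x^2c=|p|^2I-2p\otimes p$. Hence $\mathfrak S=2|\xi|^2|\dot p|^2-4(\xi\cdot\dot p)^2$ and $\langle\xi,\eta\rangle=\xi\cdot\dot p$. So $\varepsilon_c=1$ in every dimension.

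## 3. Sections of an entropic kernel

In Sections 3 and 4 we assume the weak MTW condition and $\varepsilon\le1$. Constants $C$ depend only on $c,X,Y,\Lambda$, and $|\cdot|$ applied to a set is Lebesgue measure. In this section, $f$ and $g$ need only be continuous and *balanced*:
$$\Lambda^{-1}\le\int_Yk(x,y)\,dy\le\Lambda,\qquad\Lambda^{-1}\le\int_Xk(x,y)\,dx\le\Lambda\qquad\text{for all }x,y.\tag{3.1}$$

### 3.1. Hulls and volumes

**Definition 2 (Sections and gap).** Put $a(x)=\min_ys(x,y)$, $b(y)=\min_xs(x,y)$ and $\bar\varepsilon=2\varepsilon\log((d+1)\Lambda^2)$. The vertical and horizontal sections are
$$V_h(x)=\{y:s(x,y)\le a(x)+h\},\qquad H_h(y)=\{x:s(x,y)\le b(y)+h\}.$$
The gap and its mirror version are
$$D(x,y)=s(x,y)-a(x)+\bar\varepsilon,\qquad D^*(x,y)=s(x,y)-b(y)+\bar\varepsilon.$$

**Lemma 6 (Doubling).** *We have $D\le C$. For $h'\ge h\ge\bar\varepsilon$,*
$$\mathrm{Co}_xV_h(x)\subset V_{2h}(x),\qquad|V_{h'}(x)|\le C(h'/h)^d\,|V_h(x)|.\tag{3.2}$$
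*Moreover $e^{a(x)/\varepsilon}\ge\varepsilon^d/C$, and*
$$C^{-1}e^{a(x)/\varepsilon}\le|V_{\bar\varepsilon}(x)|\le Ce^{a(x)/\varepsilon},\qquad\int_Ye^{D(x,y)/2\varepsilon}\,k(x,y)\,dy\le C.\tag{3.3}$$

*Proof.* Fix $x_0$ and let $I(y)=\int_Xe^{(s(x_0,y)-s(x,y))/\varepsilon}dx$. By (3.1), $I(y)$ is within a factor $\Lambda$ of $e^{s(x_0,y)/\varepsilon}$. The function $s(x_0,\cdot)-s(x,\cdot)$ is $F_x$ plus a constant. Since $F_x$ is uniformly bounded, $D\le C$.

If $y$ is in the hull of $y_0,\dots,y_d$, quasi-convexity gives $I(y)\le\sum_iI(y_i)$. Thus $s(x_0,y)\le\max_is(x_0,y_i)+\bar\varepsilon/2$, which proves the inclusion.

Next, let $y_t$ be the $x_0$-segment from a minimiser of $s(x_0,\cdot)$ to a point of $V_{h'}(x_0)$. Choose $t$ so that $\tau:=Mt=h/(2h')$. By (2.2) and Hölder's inequality,
$$I(y_t)\le I(y_0)+I(y_0)^{1-\tau}I(y_1)^\tau.$$
Hence $s(x_0,y_t)\le a(x_0)+\tau h'+\bar\varepsilon/2\le a(x_0)+h$. In the chart, $V_h$ therefore contains a homothetic copy of $V_{h'}$ with ratio $t$. This proves (3.2).

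Summing (3.2) over the levels $j\bar\varepsilon$ shows that $\int e^{-D/\varepsilon}dy$ and $\int e^{-D/2\varepsilon}dy$ are both comparable to $|V_{\bar\varepsilon}|$. With (3.1) this gives (3.3). Finally, $V_C=Y$ and (3.2) give $|V_{\bar\varepsilon}|\ge\varepsilon^d/C$. ∎

### 3.2. A quadrilateral inequality

The key step is that two points of one vertical section share many almost optimal partners.

**Lemma 7 (Common partners).** *There is a constant $C_1\ge1$ such that, for $h\ge\bar\varepsilon$ and $y_0,y_1\in V_h(x_0)$, the set*
$$Z=\{x:\ s(x,y_i)\le a(x_0)+C_1h\ \text{ for }i=0,1\}$$
*satisfies $|Z|\ge|V_h(x_0)|/C$.*

*Proof.* Work in the $x_0$-chart. For $z\in V_h(x_0)$ put
$$y=\frac{y_0+y_1+z}3,\qquad w_0=\frac{y_1+z}2,\qquad w_1=\frac{y_0+z}2.$$
These points lie in $V_{2h}(x_0)$, and $y=\frac23w_i+\frac13y_i$. Let $X_y$ be the set of $x$ such that
$$s(x,y)\le b(y)+L\varepsilon,\qquad s(x,y)\le s(x,w_i)+L\varepsilon\quad(i=0,1).$$

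Consider the measure $k(x,y)\,dx$. The set where the first condition fails has mass at most $Ce^{-L/2}$, by the mirror of (3.3). Where one of the others fails, $k(x,y)\le e^{-L}k(x,w_i)$, so that set has mass at most $\Lambda e^{-L}$. For a large constant $L$ we therefore have $\int_{X_y}k(x,y)\,dx\ge1/(2\Lambda)$.

Let $x\in X_y$ and $G=s(x,\cdot)-s(x_0,\cdot)$, which is $-F_x$ plus a constant. Since $b(y)\le s(x_0,y)$, we have $G(y)\le L\varepsilon$. Also $G(y)-G(w_i)\le L\varepsilon+2h$. Inequality (2.3) on the segment from $w_i$ to $y_i$ gives $G(y_i)\le Ch$. Thus $X_y\subset Z$ for a suitable $C_1$.

As $z$ varies, $y$ describes a set $W$ with $|W|\ge|V_h(x_0)|/C$. Hence
$$\frac{|W|}{2\Lambda}\le\int_W\int_Zk\,dx\,dy\le\Lambda|Z|.\qquad∎$$

**Proposition 8 (Quadrilateral inequality).** *We have $|a(x)-b(y)|\le CD(x,y)$ and $C^{-1}D\le D^*\le CD$. If $h\ge D(x,y)$, then $|V_h(x)|$ and $|H_h(y)|$ are comparable. For all $x_0,x_1,y_0,y_1$,*
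$$D(x_1,y_1)\le C\big(D(x_1,y_0)+D(x_0,y_0)+D(x_0,y_1)\big).\tag{3.4}$$

*Proof.* Let $h\ge D(x_0,y_0)$ and $m=a(x_0)-b(y_0)$. Then $m\ge-h$. Lemma 7 with $y_1=y_0$ gives
$$|V_h(x_0)|\le C\,|H_{m+C_1h}(y_0)|.\tag{3.5}$$
If $m\ge h$, then (3.5), (3.2) and (3.3) give $e^{m/\varepsilon}\le C(m/\varepsilon)^d$, so $m\le C\varepsilon$. In all cases $|m|\le Ch$. Thus $D^*\le CD$, and the reverse bound follows by symmetry. Now (3.5), its mirror version and (3.2) give the comparison of volumes.

For (3.4), let $h$ be the sum in parentheses. The numbers $a(x_0),b(y_0),b(y_1)$ differ by at most $Ch$. So $x_1$ and the set $Z$ of Lemma 7 lie in $Q=\mathrm{Co}_{y_0}H_{Ch}(y_0)$. By (3.2) and the comparison of volumes, $|Z|\ge|Q|/C$.

Work in the $y_0$-chart. The set $(1-t)Q+tx_1$ fills a fraction $(1-t)^d$ of $Q$. For a small constant $t>0$ it must meet $Z$. So there are $x\in Z$ and $w\in Q$ with $x=(1-t)w+tx_1$.

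The function $G=s(\cdot,y_1)-s(\cdot,y_0)$ satisfies
$$G(x)\le a(x_0)+C_1h-b(y_0)\le Ch,\qquad G(w)\ge b(y_1)-b(y_0)-Ch\ge-Ch.$$
The mirror of (2.3) gives $G(x_1)\le Ch$. Since $D(x_1,y_1)=D(x_1,y_0)+G(x_1)$, (3.4) follows. ∎

### 3.3. The size of sections

Inequality (3.4) is a form of the engulfing property. The idea of deriving Hölder estimates from engulfing is taken from [Forzani and Maldonado, 2004].

**Proposition 9 (Size of sections).** *There is $\alpha\in(0,1)$ such that every $y_0$-segment $x_t$ satisfies*
$$D(x_t,y_0)\le C\big(t^{1+\alpha}+D(x_0,y_0)\big).\tag{3.6}$$
*With $\beta=\alpha/(1+\alpha)$ and $h\ge\bar\varepsilon$,*
$$\operatorname{diam}V_h(x)\le Ch^\beta,\qquad|V_h(x)|\le Ch^{d/2}.\tag{3.7}$$
*If $D(x,y)\le h$ and $D(x',y')\le h$, then*
$$|y-y'|\le C\big(|x-x'|^\alpha+h^\beta\big).\tag{3.8}$$

*Proof. Growth.* Put $h=D(x_0,y_0)$ and $\varphi(t)=s(x_t,y_0)-b(y_0)\in[0,C]$. Fix $t\le\frac12$, let $y$ minimise $s(x_t,\cdot)$, and set
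$$F(\tau)=\varphi(\tau)-\big(s(x_\tau,y)-b(y)\big).$$
The mirror of Lemma 4 applies to $F$. We have $F\le\varphi$. Since $D(x_t,y)=\bar\varepsilon$, we also have $F(t)\ge\varphi(t)-C\varepsilon$.

By (3.4), $D(x_t,y_0)\le C(D(x_0,y)+h)$. Hence $s(x_0,y)-b(y)\ge\delta\varphi(t)-Ch$ for a constant $\delta\in(0,1)$, and
$$F(t)-F(0)\ge(1+\delta)\varphi(t)-Ch.$$
If the right side is nonnegative, (2.4) gives
$$\varphi(2t)\ge\big(1+e^{-2Kt}(1+\delta)\big)\varphi(t)-Ch.$$
Otherwise $\varphi(t)\le Ch$, and the same inequality holds with a larger $C$.

Define $\alpha$ by $2^{1+\alpha}=2+\delta/2$. For $t$ below a fixed constant we obtain $\varphi(t)\le2^{-1-\alpha}\varphi(2t)+Ch$. Iteration proves (3.6).

*Diameter.* We may assume $h\le1$. Let $y_0,y_1\in V_h(x_0)$, and put $\ell=|y_1-y_0|$ and $G=c(\cdot,y_1)-c(\cdot,y_0)$. In the $y_0$-chart, $|\nabla G|\ge\ell/C$ and $|\nabla^2G|\le C\ell$. The image of $X$ contains a ball of fixed radius. So some $y_0$-segment starting at $x_0$ satisfies $|G(x_t)-G(x_0)|\ge\ell t/C$ for all $t$ up to a constant $t_1$. On the other hand, (3.4) and (3.6) give
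$$|G(x_t)-G(x_0)|=\big|D(x_t,y_1)-D(x_t,y_0)-D(x_0,y_1)+D(x_0,y_0)\big|\le C(t^{1+\alpha}+h).$$
Taking $t=t_1h^{1/(1+\alpha)}$ gives $\ell\le Ch^\beta$.

*Volume.* Let $y_0$ minimise $s(x_0,\cdot)$ and put $Q=\mathrm{Co}_{y_0}H_h(y_0)$. By John's theorem, in the $y_0$-chart $Q$ contains an ellipsoid $x_*+\mathcal E$ centred at $x_*$, with $|\mathcal E|\ge|Q|/C$.

For $y\in V_h(x_0)$, the function $F=c(\cdot,y_0)-c(\cdot,y)$ has oscillation at most $Ch$ on $Q$, by (3.4). Letting $t\to0$ in (2.2) shows that its chart gradient at $x_*$ lies in $Ch\,\mathcal E^\circ$, where $\mathcal E^\circ$ is the polar ellipsoid. That gradient is $p_{x_*}(y)-p_{x_*}(y_0)$ multiplied by a fixed matrix with bounded inverse. Therefore
$$|V_h(x_0)|\le\frac{Ch^d}{|\mathcal E|}\le\frac{Ch^d}{|H_h(y_0)|}\le\frac{Ch^d}{|V_h(x_0)|}.$$

*Continuity.* Since $\nabla^2_{xy}c$ is bounded, $D(x,y')+D(x',y)\le2h+C|x-x'||y-y'|$. The diameter bound gives $|y-y'|\le C(h+|x-x'||y-y'|)^\beta$. As $\beta/(1-\beta)=\alpha$, (3.8) follows. ∎

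## 4. Vanishing temperature

We now prove Theorem 3. Since $k\le\max\{\lambda,k\}\le k+\lambda$, the integrals of $k$ against $\mu$ and against $\nu$ lie in $[\frac12,1]$. Since $s$ is uniformly Lipschitz, $k$ and $e^{D/2\varepsilon}$ change by a bounded factor over distances $\Lambda\varepsilon$.

Hence the solution satisfies (3.1) with a larger constant, and Section 3 applies. The moment bound in (3.3) also holds with $d\nu$ in place of $dy$. We write
$$\rho=\varepsilon^{1/(1+\alpha)}=\varepsilon^{1-\beta}.$$

### 4.1. Convexity

*Proof of Theorem 3 (i).* Fix $y$, and let $\pi$ be the probability measure proportional to $1_{S^y}k(\cdot,y)\mu$. Its normalising constant is $1-\lambda\mu(X\setminus S^y)\ge\frac12$. We first show that, for small $\varepsilon$,
$$\operatorname{Var}_\pi(q_y\cdot e)\ge\rho^2/C\qquad\text{for every unit vector }e.\tag{4.1}$$

Work in the $y$-chart and put $Q=\mathrm{Co}_yH_{L\varepsilon}(y)$, with $L$ large. Apply (3.6) with $t=\rho$ to all segments starting at a minimiser of $s(\cdot,y)$. This shows that $Q$ contains a ball of radius $\rho/C$.

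Consider any hyperplane section of $Q$. The two cones joining it to the extreme points of $Q$ in the normal direction have total height at least $\rho/C$. So the section has area at most $C|Q|/\rho$. Moreover $k(\cdot,y)\le e^{-b(y)/\varepsilon}\le CL^d/|Q|$, by Lemma 6.

Let $P$ be a slab of width $w$, and let $P'$ be the concentric slab of width $w+C\varepsilon$. Splitting $P'$ into its parts outside and inside $Q$ gives
$$\pi(P)\le C\int_{P'}k(x,y)\,dx\le Ce^{-L/2}+CL^d\,\frac{w+\varepsilon}\rho.$$
Choose $L$ large, then $w/\rho$ a small constant, and then $\varepsilon_0$ small, recalling that $\varepsilon/\rho=\varepsilon^\beta$. Every slab of width $w$ then has $\pi$-mass at most $\frac12$. This proves (4.1).

Now take an $x_0$-segment with unit speed in the chart, passing through $y$ at an interior time. The proof of Lemma 4 gives $F_x''\ge-C|F_x'|$ in this parametrisation. Hence $F_x''+(F_x')^2/\theta\ge-C\theta$ for every $\theta>0$. By (2.1) and (4.1), $\operatorname{Var}_\pi(F_x')\ge\rho^2/C$. For $E=S^y$ and $\theta\ge2\varepsilon$, identity (2.5) gives, at $y$,
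$$u_E''+\frac{(u_E')^2}\theta\ge\frac{\varepsilon^{1-2\beta}}C-C\theta.$$
Take $\theta=\varepsilon^{1-2\beta}/C'$ with $C'$ so large that the right side is positive. The condition $\theta\ge2\varepsilon$ holds once $\varepsilon_0$ is small.

By Lemma 5, the continuous function $e^{s(x_0,\cdot)/\theta}$ is therefore touched from below, at each interior point of the segment, by a $C^2$ function with positive second derivative. So its difference with an affine function has no interior local maximum, and it is strictly convex. It equals $k(x_0,\cdot)^{-\varepsilon/\theta}$, and $\varepsilon/\theta=C'\varepsilon^{2\beta}$. ∎

### 4.2. Localisation

*Proof of Theorem 3 (ii) and (iii).* Since $D(x,T_\varepsilon(x))=\bar\varepsilon$, Proposition 9 gives
$$|y-T_\varepsilon(x)|\le CD(x,y)^\beta,\qquad|T_\varepsilon(x)-T_\varepsilon(x')|\le C\big(|x-x'|^\alpha+\varepsilon^\beta\big).\tag{4.2}$$
Lemma 6 gives $k\le C\varepsilon^{-d}e^{-D/\varepsilon}$. The kernel bound in (ii) follows. It also follows that $S^x$ and its $\Lambda\varepsilon$-neighbourhood in $Y$ lie in $V_{Ch}(x)$, for the $h$ of (iii). So (3.7) proves (iii).

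It remains to compare $T_\varepsilon$ with $T$. The measure $(1-\lambda)^{-1}(k-\lambda)_+\,\mu\otimes\nu$ couples $\mu$ and $\nu$. By (3.3), the integral of $D$ against it is at most $C\varepsilon$. Moving mass by at most $\Lambda\varepsilon$ gives a coupling of $\bar\mu,\bar\nu$ with the same property.

Now $D-c$ is the sum of a function of $x$ and a function of $y$. So every unregularised optimal plan $\gamma_0$ between $\bar\mu$ and $\bar\nu$ satisfies
$$\int|y-T_\varepsilon(x)|^{1/\beta}\,d\gamma_0\le C\int D\,d\gamma_0\le C\varepsilon.\tag{4.3}$$
By (4.2), along some sequence $\varepsilon\to0$ the maps $T_\varepsilon$ converge uniformly to an $\alpha$-Hölder map $T$. By (4.3), $\gamma_0$ is concentrated on its graph, so $T$ is the optimal map.

Let $m=|T_\varepsilon(x)-T(x)|$. Either $m\le C\varepsilon^\beta$, or (4.2) gives $|T_\varepsilon-T|\ge m/2$ on a subset of $X$ of volume at least $m^{d/\alpha}/C$. In the second case (4.3) gives $m^{1/\beta+d/\alpha}\le C\varepsilon$. In both cases $m\le C\varepsilon^\kappa$. ∎

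**Remark 3 (Continuation).** Take $\lambda=\varepsilon$ at every level. As $\kappa<\beta$, the domain $S^x_\varepsilon$ lies within $C\varepsilon^\kappa$ of $T(x)$. So if $\varepsilon'\le\varepsilon$ and $|x-x'|\le\sqrt\varepsilon$, then $S^{x'}_{\varepsilon'}$ lies within $C\varepsilon^\kappa$ of any point of $S^x_\varepsilon$. This is the kind of inclusion needed to sum out the saturated domain at the next level.

For $N\simeq\varepsilon^{-d}$ points with comparable weights, (iii) bounds the number of non-saturated entries in each row by $CN^{1/2}(\log N)^{d/2}$. This matches the count in [Benamou and Martinet, 2020, Proposition 8] for smooth periodic data and the quadratic cost.

### 4.3. Regularity of the potentials

*Proof of Theorem 3 (iv).* By (i), $1/k(x,\cdot)$ is $x$-convex for small $\varepsilon$. Also $\max k(x,\cdot)\ge1>\lambda$. So the set $\{k(x,\cdot)=\lambda\}$ is negligible, and we may differentiate (1.1):
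$$\nabla f(x)=\frac{\int_{S^x}\nabla_xc(x,y)\,k(x,y)\,d\nu(y)}{\int_{S^x}k(x,y)\,d\nu(y)}.\tag{4.4}$$
The denominator is at least $\frac12$. By (4.2) and (3.3),
$$|\nabla f(x)-\nabla_xc(x,T_\varepsilon(x))|\le C\varepsilon^\beta.\tag{4.5}$$
Write $|x-x'|=\delta\rho$, and note that $\rho^\alpha=\varepsilon^\beta$. If $\delta$ exceeds a fixed small constant, the result follows from (4.5) and (4.2).

Assume now that $\delta$ is small. Write $k=k(x,\cdot)$, $k'=k(x',\cdot)$ and $\omega=D(x,\cdot)/\varepsilon\ge1$. Integrating $\nabla_xs$ along a segment from $x$ to $x'$, with (4.5) and (4.2), gives
$$|\log(k'/k)|\le C\delta\rho\,D(x,\cdot)^\beta/\varepsilon\le C\delta\omega.\tag{4.6}$$
We claim that
$$\int\omega\,\big|k'1_{S^{x'}}-k1_{S^x}\big|\,dy\le C\delta.\tag{4.7}$$
The integrand is at most $\omega|k'-k|+\lambda\omega1_\Delta$, where $\Delta$ is the symmetric difference of $S^x$ and $S^{x'}$. The first term contributes at most $C\delta$, by (4.6) and (3.3).

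For the second term we may assume $\lambda>0$. Define $h$ by $\lambda=e^{-(a(x)+h)/\varepsilon}$, so that $h\ge\varepsilon\log2$. By (4.6),
$$\Delta\subset V_{h_+}(x)\setminus V_{h_-}(x),\qquad h_\pm=(1\pm C\delta)h.$$
The function $e^{(s(x,\cdot)-a(x))/\varepsilon}-1$ is $x$-convex with minimum zero. So in the chart, $V_{h_-}$ contains a homothetic copy of $V_{h_+}$ with ratio
$$\frac{e^{h_-/\varepsilon}-1}{e^{h_+/\varepsilon}-1}\ge e^{-C\delta h/\varepsilon}.$$
Lemma 6 then gives $|\Delta|\le C\delta(h/\varepsilon)^{d+1}e^{a(x)/\varepsilon}$. Since $\omega\le Ch/\varepsilon$ on $\Delta$,
$$\lambda\int_\Delta\omega\,dy\le C\delta\,(h/\varepsilon)^{d+2}e^{-h/\varepsilon}\le C\delta.$$
This proves (4.7).

In formula (4.4) at $x'$, replacing $\nabla_xc(x',y)$ by $\nabla_xc(x,y)$ costs at most $C|x-x'|$. Subtract $\nabla_xc(x,T_\varepsilon(x))$ from both averages. The function being averaged is then bounded by $C\varepsilon^\beta\omega$. By (4.7),
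$$|\nabla f(x')-\nabla f(x)|\le C\delta\varepsilon^\beta+C|x-x'|\le C|x-x'|^\alpha.\qquad∎$$

This completes the proof of Theorem 3. In particular, (a) implies (c), (d) and (e) in Theorem 1.

## 5. Necessity of the curvature condition

We carry the two-point construction of [Loeper, 2009] over to positive temperature.

**Proposition 10 (Failure of localisation).** *Suppose the weak MTW condition fails. Then there are smooth positive densities and $r>0$ with the following property. For all small $\lambda=\varepsilon$, there are $x_\varepsilon$ in a fixed compact subset of the interior of $X$, and $\hat y_\varepsilon\in\mathrm{Co}_{x_\varepsilon}S^{x_\varepsilon}$, such that*
$$\operatorname{dist}(\hat y_\varepsilon,S^{x_\varepsilon})\ge r,\qquad k(x_\varepsilon,\hat y_\varepsilon)\le e^{-r/\varepsilon}.$$

*Proof. A two-point problem.* Choose interior points $x_0,y_0$ and vectors with $\langle\xi,\eta\rangle=0$ and $\mathfrak S(\xi,\eta)<0$. Let $y_t$ be the $x_0$-segment with velocity $\eta$ at $y_0$. Take $x_1\neq x_0$ close to $x_0$ on the $y_0$-segment with velocity $\xi$. By (2.1), $F_{x_1}(y_t)$ has a strict local maximum at $t=0$.

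Fix a small $t>0$, write $y_\pm=y_{\pm t}$, and set
$$f_\infty(x)=\min_\pm\big(c(x,y_\pm)-c(x_0,y_\pm)\big),\qquad\psi(x)=f_\infty(x)-c(x,y_0)+c(x_0,y_0).$$
Then $\psi(x_0)=0<\psi(x_1)$. Bounding the minimum by the average gives $\psi(x)\le L|x-x_0|^2$ near $x_0$, because $p_{x_0}(y_0)$ is the midpoint of the $p_{x_0}(y_\pm)$.

Let $\mu$ be uniform, let $T_\infty(x)$ be a minimising $y_\pm$, and put $\nu_\infty=(T_\infty)_\#\mu$. The map $T_\infty$ is optimal, with potential $f_\infty$.

*Smooth targets.* Normalise solutions by $f(x_0)=0$. Suppose $\nu_n\to\nu_\infty$ weakly and $\lambda_n=\varepsilon_n\to0$, and let $(f,g)$ be a uniform limit of solutions along a subsequence.

The bound $\iint k\,d\mu\,d\nu_n\le1$ forces $f\oplus g\le c$ on $X\times\operatorname{spt}\nu_\infty$. The couplings $(1-\lambda_n)^{-1}(k-\lambda_n)_+\,\mu\otimes\nu_n$ live on $\{s<\varepsilon_n\log(1/\varepsilon_n)\}$. So $f\oplus g=c$ on the support of a limit coupling, and $(f,g)$ is dual optimal.

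Consequently $\nabla f=\nabla_xc(\cdot,T_\infty)=\nabla f_\infty$ almost everywhere. The interior of $X$ is connected, so $f=f_\infty$. By a diagonal argument, for every $\delta>0$ there is a smooth positive $\nu$ whose solutions satisfy $\|f-f_\infty\|_\infty\le\delta$ for all small $\lambda=\varepsilon$. The constants below do not depend on $\delta$ or $\nu$.

*A saturated neighbourhood.* The Lipschitz bound and $\int k\,d\mu\le1$ give $s\ge-C\varepsilon\log(1/\varepsilon)$. Also
$$s(x_0,y_0)-s(x_1,y_0)\ge\psi(x_1)-\delta.$$
So there is $r>0$ such that, for small $\delta$ and $\varepsilon$, we have $s\ge r$ on $B(x_0,2r)\times B(y_0,2r)$. On this set $k\le e^{-r/\varepsilon}<\lambda$.

*A point of the hull.* The function
$$f^0(x)=-\varepsilon\log\int e^{(g(y)-c(x,y))/\varepsilon}\,d\nu(y)$$
is $C^1$ and lies within $\varepsilon\log2$ of $f$. Its gradient is the average of $\nabla_xc(x,\cdot)$ under $k(x,\cdot)\nu$. This measure has total mass at least $\frac12$, and mass at most $\lambda$ outside $S^x$. Hence $-\nabla f^0(x)$ lies within $C\lambda$ of the convex hull of $p_x(S^x)$.

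Maximise $f^0(x)-c(x,y_0)-(L+1)|x-x_0|^2$ over a fixed small ball about $x_0$. By the bound on $\psi$, a maximiser satisfies $|x_\varepsilon-x_0|\le2\sqrt\delta$, so it is interior. The first order condition gives
$$|\nabla f^0(x_\varepsilon)-\nabla_xc(x_\varepsilon,y_0)|\le C\sqrt\delta.$$
Thus some $\hat y_\varepsilon\in\mathrm{Co}_{x_\varepsilon}S^{x_\varepsilon}$ lies within $C(\sqrt\delta+\varepsilon)$ of $y_0$. Fixing $\delta$ small enough completes the proof. ∎

*End of the proof of Theorem 1.* If (a) fails, Proposition 10 contradicts (b) and (c). It also gives $\operatorname{diam}S^{x_\varepsilon}\ge r/C$, which contradicts (d).

Suppose (e) held for these densities. Along a subsequence, $f$ converges in $C^1$, $s$ converges uniformly to some $s_0\ge0$, and $x_\varepsilon$ tends to an interior point $x_*$. Two well separated points of $S^{x_\varepsilon}$ converge to distinct $y',y''$ with $s_0(x_*,y')=s_0(x_*,y'')=0$. Then $\nabla_xs_0$ vanishes at both pairs, so $p_{x_*}(y')=p_{x_*}(y'')$. This contradicts (H). ∎

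**Remark 4 (Convex costs).** Let $c(x,y)=\frac12|x-y|^2+|x-y|^4$, with $X=Y$ a small ball about the origin, so that (H) holds. At the origin the third derivatives of $c$ vanish, $\langle e_1,e_2\rangle=0$, and $\mathfrak S(e_1,e_2)=-8$. So Proposition 10 applies to a smooth, uniformly convex function of $x-y$. The out-summation identity is still valid for this cost, but the non-saturated domains cannot all be enclosed in shrinking balls.

## 6. Conclusion

On mutually $c$-convex domains, the geometry needed by the out-summation method holds exactly for weak MTW costs. Convexity of the cost in $x-y$ is not enough. Smoothness of the densities and absence of a boundary are not needed. For arbitrary marginals, the non-saturated domains are convex exactly up to the temperature $\varepsilon_c$.

The exponents in Theorem 3 are not claimed to be sharp, and for smooth periodic data our kernel bound is weaker than Berman's Gaussian one. The a priori domain of Remark 3 is larger than the true non-saturated domain. We prove no bound on the number of Sinkhorn iterations, and Theorem 3 does not cover meshes of size $\sqrt\varepsilon$.
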